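# Limits of Extreme Compressed Sensing for Signals That Are Poisson Only to Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kota, LeJeune, Drezek and Baraniuk showed that the rates of independent Poisson counts can be identified from repeated readings of one linear sensor. We ask how far the Poisson hypothesis can be weakened. We keep sparsity, nonnegativity, integrality and exponential tails, but require Poisson joint moments only up to a fixed order $t\ge2$. Consider $k\to\infty$ active analytes in a library of polynomial size, total rate at most $k^\theta$ with $0<\theta\le1$, unit Gaussian noise, and one sensing matrix with bounded entries and $k^\chi$ rows. The critical exponent is $\chi^*=\min\{\theta,1/t\}$. Above it, polynomially many measurements recover the rates. Below it, the best matrix and estimator need $\exp\exp(k^{\chi^*-\chi+o(1)})$ measurements in the worst case. For libraries of size $O(k)$ and $\theta>1/t$, we locate the threshold within a constant factor. We also give an exact identifiability criterion for integer sensing matrices.

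## I. Introduction

Compressed sensing (CS) ordinarily needs more sensors than the signal has nonzero entries. Kota et al. [1] escaped this requirement in a model of microfluidic biosensing, the multiple measurement vector problem with Poisson signals (MMVP). A sample is divided into $D$ partitions. Partition $d$ contains analyte counts $x_d\in\mathbb Z_+^N$ and yields

$$y_d=\Phi^{(g)}x_d+\sigma\xi_d,\qquad \xi_d\sim\mathcal N(0,I_M).$$

Here $g\in\{1,\dots,G\}$ is its preassigned sensor group, $\sigma$ is known, and the $x_d$ are i.i.d. and independent of the noise. When the counts are independent Poisson variables, their rates are identifiable even for $M=G=1$ [1, Thm. III.2].

This hypothesis fixes the joint moments of every order, while an experiment can check only a few. We therefore study the following relaxation.

**Definition I.1.** A law on $\mathbb Z_+^N$ is *Poisson to order $t$ with rates $\lambda$* if its joint moments of degree at most $t$ equal those of the product Poisson law $P_\lambda$. The class $\mathcal P_t=\mathcal P_t(N,k,\Lambda)$ consists of such laws with

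$$\|\lambda\|_0\le k,\qquad \|\lambda\|_1\le\Lambda,\qquad \mathbb E e^{\|x\|_1/2}\le e^{\Lambda}.$$

For $t=2$, the counts are uncorrelated and each variance equals the mean. Every $P_\lambda$ satisfying the first two constraints belongs to every $\mathcal P_t$.

### A. Contributions and Findings

Two strategies work on $\mathcal P_t$. About $\Lambda$ sensors can decode each partition separately, and about $k^{1/t}$ sensors supply enough cumulants to solve for $\lambda$. Our main result, Theorem III.2, shows that no design does substantially better when $t\ge2$ is fixed, $G$ is bounded, $\Lambda\le k$ and the sensor responses are bounded. With polynomially fewer sensors, no estimator improves appreciably on $\hat\lambda=0$ in the worst case until $D$ is doubly exponential.

Theorem II.1 gives the matching upper bounds. Theorem III.1 treats integer matrices, for which the rates can fail to be identifiable at all.

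These results concern the enlarged class and are consistent with [1]. They show that its sensor savings depend on Poisson moments of high order, and that integrality can replace those moments only at an enormous cost.

### B. Previous Work

Recovering Poisson rates from linear aggregates goes back to network tomography [2], where higher cumulants give identifiability [3]. In array processing, covariances resolve order $M^2$ uncorrelated sources [4], and higher cumulants resolve more [5]. Fengler et al. [6] proved stable recovery for $k\lesssim M^2/\log^2(eN/k)$. Our cumulant estimator follows this tradition. Ramesh et al. [7] found tight polynomial sample bounds for independent subgaussian sources with a fresh random matrix for each sample.

For real-valued uncorrelated sources, Gaussian signals give an immediate converse, since their covariance determines everything. This argument fails for counts. A generic single row is injective on $\mathbb Z^N$, and discrete signals admit far stronger linear compression than continuous ones [8]. A converse must therefore exclude every arithmetic encoding that a designer might use. We know of no earlier such bound under finite-order moment assumptions. The tools we borrow are credited where they appear.

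## II. Recovery Algorithms

### A. Notation

We write $|x|=\|x\|_1$, $\phi_n$ for a column of $\Phi$, $e_n$ for a standard basis vector, and $\exp_j(u)=\sum_{i=0}^j u^i/i!$. Constants $C,C_1,C_2,k_0$ depend only on $t$ and on a parameter $\epsilon\in(0,1)$. Put

$$M_-=\min\{k^{1/t},\ \Lambda k^{-\epsilon}\},\qquad M_+=\min\{k^{1/t}\log(eN/k),\ \Lambda\log N\}.$$

We identify a signed measure $\nu$ having all exponential moments with the entire function $\sum_x\nu(x)(1+w)^x$. Products are then convolutions, and $P_\lambda=e^{\lambda\cdot w}$. Let $\mathfrak m^j$ denote the functions whose Taylor series at $w=0$ have no terms of degree below $j$. Such a probability measure $\mu$ is Poisson to order $t$ exactly when $\mu-P_\lambda\in\mathfrak m^{t+1}$.

### B. Algorithms

*Direct decoding* uses a binary matrix. It rounds each measurement to the best-fitting $x\in\mathbb Z_+^N$ with $|x|\le4\Lambda$ and averages the results.

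*Cumulant hashing* gives every analyte a label in $\{1,\dots,q\}^t$ in each of $s$ rounds. For each round, position $i$ and symbol $v$, one sensor counts the molecules whose label has $v$ in position $i$. The joint cumulant of the $t$ sensors that spell a label equals the total rate carrying that label. We estimate these cumulants and return a $k$-sparse vector that fits them best in $\ell_1$.

*Digit packing* writes the outputs of several binary sensors as successive digits of one analog output, and then undoes the noise by Fourier inversion.

**Theorem II.1 (Upper Bounds).** *Fix $t\ge2$ and $\epsilon\in(0,1)$. Let $k_0\le k\le N\le k^{1/\epsilon}$, $k^\epsilon\le\Lambda\le k$, $\sigma\le1$ and $G=1$. Some $\Phi\in[0,1]^{M\times N}$ and some estimator achieve $\sup_{\mathcal P_t}\mathbb E\|\hat\lambda-\lambda\|_1\le1$ with*

$$D\le\begin{cases}k^{C_2},& M\ge C_1M_+,\\ \exp\big(k^{C_2M_+/M}\big),& M<C_1M_+.\end{cases}$$

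We make no claim about running time.

## III. Theory and Analysis

We now turn to the converse statements. Proofs are deferred to the Appendix.

### A. Identifiability with Digital Sensors

Let $\Psi_t$ be the matrix with rows $\big((\phi_n^{(g)})^\alpha\big)_{n\le N}$, indexed by groups $g$ and multi-indices $1\le|\alpha|\le t$.

**Theorem III.1 (Identifiability).** *Let $t\ge1$ and $\sigma\ge0$, and let every $\Phi^{(g)}$ have integer entries.*

1. *If two laws are Poisson to order $t$ and their rates satisfy $\Psi_t\lambda\ne\Psi_t\lambda'$, then their measurement laws differ in some group.*
2. *Suppose $\Psi_th=0$ and $\operatorname{supp}h\subseteq\operatorname{supp}\lambda$. For all sufficiently small $|s|$, some law that is Poisson to order $t$ with rates $\lambda+sh$ has the same measurement law as $P_\lambda$ in every group.*

Thus all rates in $\mathbb R_+^N$ are identifiable exactly when $\Psi_t$ has full column rank. Identifying $k$-sparse rates requires $G\big(\binom{M+t}{t}-1\big)\ge k$, so a single digital sensor requires $t\ge k$.

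For example, the matrix $[1,2,3]$ used in [1] fails at $t=2$ with $h=(3,-3,1)$. The data can then fit a Poisson model perfectly, with the wrong rates.

### B. A Lower Bound for All Bounded Sensors

Analog sensors can restore identifiability. The next theorem gives the price.

**Theorem III.2 (Doubly Exponential Lower Bound).** *Fix $t\ge2$ and $\epsilon\in(0,1)$, and put $c=\epsilon/15000$. Let $k_0\le k\le N$, $\Lambda\le k$ and $GM\le cM_-$. Set*

$$Q=k^{cM_-/(GM)},$$

*and let $\sigma\ge1/Q$. For any matrices $\Phi^{(g)}\in[-1,1]^{M\times N}$, there are $\mu,\mu'\in\mathcal P_t$ whose rates satisfy*

$$\|\lambda\|_1=\|\lambda'\|_1=\Lambda,\qquad\|\lambda-\lambda'\|_1\ge(2-\epsilon)\Lambda,$$

*and whose measurement laws in each group are within total variation $e^{-2Q}$. Consequently, if $D\le e^Q$, every estimator has*

$$\sup_{\mathcal P_t}\mathbb E\|\hat\lambda-\lambda\|_1\ge(1-\epsilon)\Lambda.$$

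The construction uses any $k$ prescribed analytes, so knowing the support does not help.

The proof has four steps. First, a light Poisson background makes any one added molecule hard to detect. Second, against that background only $O(M_-)$ linear statistics remain visible. Third, cancelling the polynomials of degree at most $t$ in those statistics allows a large change of rates to be imitated by a small signed perturbation with vanishing moments up to order $t$. Finally, we restore positivity while keeping all the constraints exact.

### C. The Threshold

For $G=\sigma=1$, let $D_t^*$ be the least $D$ for which some $\Phi\in[-1,1]^{M\times N}$ and some estimator have expected $\ell_1$ error at most $\Lambda/2$ throughout $\mathcal P_t$. Taking $\epsilon$ small in Theorems II.1 and III.2 gives the following.

**Corollary III.3.** *Fix $t\ge2$ and $\theta\in(0,1]$. Let $k\to\infty$ with $\Lambda=k^\theta$ and $k\le N\le k^{O(1)}$, and put $\chi^*=\min\{\theta,1/t\}$.*

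1. *Let $M=\lceil k^\chi\rceil$ for a fixed $\chi\ge0$. If $\chi>\chi^*$, then $D_t^*\le k^{O(1)}$. If $\chi<\chi^*$, then $\log\log D_t^*=k^{\chi^*-\chi+o(1)}$.*
2. *Suppose $N=O(k)$ and $\theta>1/t$. There are constants $c',C'>0$ such that $D_t^*\le k^{O(1)}$ for $M\ge C'k^{1/t}$, while*
$$\log\log D_t^*=\Theta\!\left(\frac{k^{1/t}\log k}{M}\right)\qquad\text{for }1\le M\le c'k^{1/t}.$$

For instance, take $\Lambda=k$ and $1/(t+1)<\chi<1/t$. One further order of Poisson moments then lowers the sample complexity from doubly exponential to polynomial.

## IV. Discussion

For exactly Poisson signals in the setting of Corollary III.3, any fixed positive power of $k$ sensors permits a polynomial number of partitions. If the model is trusted only to order $t$, the designer must supply about $k^{1/t}$ sensors or dilute until individual partitions can be decoded.

Several questions remain. Our lower bound depends on $GM$, and we match it only for bounded $G$. For $\theta\le1/t$, we locate the threshold only within a factor $k^{o(1)}$. The hard laws depend on the design, and we do not claim that a particular physical mechanism produces them. Finally, $k_0$ is large, so only Theorem III.1 applies at the sizes simulated in [1].

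## Appendix

### A. Proof of Theorem II.1

*Direct decoding.* The set $\mathcal X=\{x\in\mathbb Z_+^N:|x|\le4\Lambda\}$ has at most $(N+1)^{4\Lambda}$ elements. A random binary row separates a given pair with probability at least $1/2$. By Hoeffding's inequality, fewer than $m/4$ of $m$ rows do so with probability at most $e^{-m/8}$.

For $m=\lceil C\Lambda\log N\rceil$, some matrix therefore gives squared distance at least $m/4$ between all images. Decoding $x\in\mathcal X$ fails with probability at most $|\mathcal X|e^{-m/32}\le e^{-\Lambda}$. Together with the tail condition, this gives $\mathbb E\|\hat x-x\|_1\le C\Lambda e^{-\Lambda}$. Since $\operatorname{Var}x_n=\lambda_n$, averaging adds error at most $\sqrt{k\Lambda/D}$.

*Cumulant hashing.* Take $q=\lceil(512k)^{1/t}\rceil$, $s=\lceil\log_2(16N/k)\rceil$ and independent uniform labels. This uses $stq\le Ck^{1/t}\log(eN/k)$ sensors. The probability that some $j\le2k$ analytes occupy fewer than $3js/4$ round–label pairs is at most

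$$\sum_j\binom Nj2^{js}(j/q^t)^{js/4}\le\sum_{j\ge1}(e/32)^j<1.$$

Fix labels for which this does not happen. By the expander inequality of [9], the incidence matrix $H$ between pairs and analytes satisfies $\|Hv\|_1\ge(s/2)\|v\|_1$ for all $2k$-sparse $v$.

Each entry of $H\lambda$ is a joint cumulant of $t$ distinct sensors. It is thus a fixed polynomial in means of products of distinct sensors, and these means are unaffected by the noise. The products have second moments at most $k^C$. Clipping their sample means to $[-k^C,k^C]$ and substituting estimates each entry with mean absolute error $k^C/\sqrt D$. The best sparse fit has error at most $4/s$ times the total cumulant error. The better of the two designs proves the first case.

*Digit packing.* Let $u\in\mathbb Z_+^m$ be the noiseless output of that design, where $m\le C_1M_+$. Put $B=k^2$ and $J=\lceil m/M\rceil$, and pad $u$ with zeros. Let sensor $i$ measure $\sum_{j=1}^JB^{-j}u_{(i-1)J+j}$. Unless $|x|\ge B$, which has probability at most $e^{k-k^2/2}$, the noiseless output modulo one determines $u$.

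Any function $\psi$ on $(B^{-J}\mathbb Z/\mathbb Z)^M$ has a Fourier expansion over $\omega\in\{0,\dots,B^J-1\}^M$. The statistic

$$\sum_\omega\hat\psi(\omega)\,e^{2\pi^2\sigma^2\|\omega\|_2^2}\,e^{2\pi i\omega\cdot y}$$

has conditional mean $\psi(\Phi x)$ and modulus at most $\|\psi\|_\infty e^{21MB^{2J}}$.

Both estimators need only $k^C$ means of functions of $u$, each to accuracy $k^{-C}$. These functions are at most $k^C$ when all $u_i<B$, and the tail condition makes the overflow bias smaller than any power of $1/k$. Hence $\log D\le k^{CJ}$ suffices, and $J\le2C_1M_+/M$. ∎

### B. Proof of Theorem III.1

The measurement law determines the law of $\Phi^{(g)}x$, whose cumulants up to order $t$ are entries of $\Psi_t\lambda$. This proves part 1.

For part 2, restrict to $\operatorname{supp}\lambda$. Let $I_g\subset\mathbb R[w]$ be the ideal of finitely supported signed measures whose image under $\Phi^{(g)}$ is zero. It contains $(1+w)^{u^+}-(1+w)^{u^-}$ for every integer kernel vector $u$.

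Pass to formal power series and substitute $1+w_n=e^{\zeta_n}$. This binomial becomes a unit times $u\cdot\zeta$. Integer vectors span the kernel, so $I_g\mathbb R[[\zeta]]$ contains every polynomial in $\zeta$ that vanishes on the row space of $\Phi^{(g)}$. Since $\Psi_th=0$, the polynomial $\sum_nh_n(\exp_t(\zeta_n)-1)$ has this property for every $g$.

Completion is flat, and flat extension commutes with finite intersections of ideals [10, Thms. 7.4, 8.8]. The polynomial therefore lies in $(\bigcap_gI_g)\mathbb R[[w]]$. Truncating its power series coefficients gives $\iota\in\bigcap_gI_g$ with $\iota-h\cdot w\in\mathfrak m^{t+1}$. Set

$$\mu=P_\lambda+(\exp_t(s\iota)-1)\exp_t(\lambda\cdot w).$$

The correction lies in every $I_g$, is supported on a fixed finite set, and has size $O(s)$. Thus $\mu\ge0$ for small $|s|$. Finally, $\mu-P_{\lambda+sh}\in\mathfrak m^{t+1}$. ∎

### C. Proof of Theorem III.2

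Stack the groups into one matrix, write $M$ for $GM$, and keep only $k$ columns. Each group's measurement is a marginal of the stacked one. Throughout, $k$ is sufficiently large, and the hypotheses imply $\Lambda\ge k^\epsilon$. Put

$$a=\frac{\epsilon}{20},\quad r=\Big\lceil\frac{14t}{a}\Big\rceil,\quad R=\lfloor Q^3\rfloor\ge k^3,\quad b=10M\log R\le\frac a{25}M_-\log k.$$

#### 1) Visible functions

Let $\mathcal W$ be the real span of the real and imaginary parts of

$$x\mapsto e^{2\pi i\omega\cdot\Phi x/R},\qquad\omega\in\mathbb Z^M,\ \|\omega\|_\infty\le R^2.$$

This space is finite-dimensional, is invariant under shifts, and contains the constants.

Write $f\equiv g$ if the measures $f,g$ give the same integral to every member of $\mathcal W$. Equivalently, the entire functions agree at the points $w_n=e^{2\pi i\omega\cdot\phi_n/R}-1$, which include $w=0$. The relation respects sums, products and division by $P_\lambda$.

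Let $\bar F$ be $F$ rounded toward zero on the grid $k^{-1}\mathbb Z\cap[-k,k]$. Then

$$(\bar F_1,\dots,\bar F_j)\text{ takes at most }e^b\text{ values whenever }j\le k\text{ and }F_i\in\mathcal W.\tag{1}$$

Indeed, $s$ polynomials of degree at most $\delta$ in $v$ variables have at most $(50\delta s/v)^v$ sign patterns when $s\ge v\ge2$ [11, Thm. 6.2.1]. Members of $\mathcal W$ have degree at most $MR^2$ in $2M$ sines and cosines. The rounding uses at most $R^2$ threshold comparisons, and $(25R^4)^{2M}\le e^b$.

#### 2) Norms

For a positive rate vector $\beta$ and $f=\sum_\alpha f_\alpha w^\alpha$, define

$$\|f\|_\beta^2=\sum_\alpha\frac{\alpha!f_\alpha^2}{\beta^\alpha},\qquad[f]_\beta=\max_{|\alpha|\le r}\|\beta^{-\alpha}\partial^\alpha f\|_\beta.$$

Let $\mathcal F_\beta$ be the Hilbert space given by the first norm. We use the standard Fock representation (see [12]): sending $f$ to the density of $fP_\beta$ with respect to $P_\beta$ is a unitary map onto $L^2(P_\beta)$. It sends $\beta^\alpha w^\alpha$ to the monic Charlier polynomial. It sends $\beta_n^{-1}\partial_n$ to the difference operator $\Delta_nF(x)=F(x+e_n)-F(x)$.

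Both norms have the following properties.

- **(N1)** They do not increase when $\beta$ increases or homogeneous parts of $f$ are deleted.
- **(N2)** For $f\in\mathfrak m^j$ and $L\ge1$, replacing $\beta$ by $L\beta$ multiplies the norm by at most $L^{-j/2}$.
- **(N3)** The norm of $fg$ at $\beta+\beta'$ is at most the norm of $f$ at $\beta$ times that of $g$ at $\beta'$.

The first two follow from the definitions. For (N3), multiplication $\mathcal F_\beta\otimes\mathcal F_{\beta'}\to\mathcal F_{\beta+\beta'}$ corresponds to conditional expectation given the sum of two independent Poisson vectors. It is therefore a contraction on the Hilbert tensor product. For the second norm, Leibniz's rule writes a normalized derivative of a product as a convex combination of products of normalized derivatives.

#### 3) Hiding one molecule

The entropy step below is a Poisson version of the argument for Chang's inequality in [13].

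**Lemma A.1.** *There is $\beta$ with all $\beta_n\ge1/k$ and $\|\beta\|_1\le M_-k^{2a}$ such that, for every $n$, $w_n\equiv f_n$ for some $f_n$ with $\|f_n\|_{\beta/(2r)}\le k^{-a/2}$.*

*Proof.* For positive $\gamma$ and $x\sim P_\gamma$, let $\kappa_n$ be the maximum of $\mathbb E\Delta_nF(x)$ over $F\in\mathcal W$ with $\mathbb EF(x)^2+\mathbb EF(x+e_n)^2\le1$. Choose maximizers $F_n$ and put $Z=(\bar F_n)_n$. Let $p$ and $p_n$ be the laws of $Z(x)$ and $Z(x+e_n)$.

We have $|\bar F|\le|F|$ and $|F-\bar F|\le(1+F^2)/k$. Cauchy–Schwarz and $\sum(\sqrt{p_n}-\sqrt p)^2\le\mathrm{KL}(p_n\|p)$ give

$$\kappa_n\le\sqrt{2\,\mathrm{KL}(p_n\|p)}+3/k.\tag{2}$$

The Poisson shift identity gives $\mathbb E[x_n\mid Z=z]=\gamma_np_n(z)/p(z)$. By Jensen's inequality, for every $\tau\in\mathbb R^k$,

$$p(z)\exp\big(\tau\cdot\mathbb E[x\mid Z=z]\big)\le\exp\sum_n\gamma_n(e^{\tau_n}-1).$$

Choose $e^{\tau_n}=p_n(z)/p(z)$, as a limit if this is zero. Taking logarithms, averaging over $z$ and using (1) yields

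$$\sum_n\gamma_n\mathrm{KL}(p_n\|p)\le H(Z)\le b.\tag{3}$$

For a nonempty set $\mathcal A$ of analytes, take $\gamma=k^{-1}\mathbf 1+256bk^a\mathbf 1_{\mathcal A}/|\mathcal A|$. By (2) and (3), at least half of the $n\in\mathcal A$ have $\kappa_n\le k^{-a/2}/4$.

For such an $n$, Riesz representation in $L^2(P_\gamma)\oplus L^2(P_\gamma)$ gives $u,v\in\mathcal F_\gamma$ of norm at most $\kappa_n$ with $w_n\equiv u+(1+w_n)v$. Iterating $j=\lceil\log k\rceil$ times,

$$w_n\equiv f_n:=(u+v)(1+v+\dots+v^{j-1})+w_nv^j.$$

By (N3), $\|f_n\|_{(j+1)\gamma}\le\frac83\kappa_n+\sqrt k\,\kappa_n^j\le k^{-a/2}$.

Start with all analytes and repeat on those not yet handled. At most $1+\log_2k$ rounds are needed. Let $\beta$ be $2r(j+1)$ times the sum of their vectors $\gamma$. Then $\|\beta\|_1\le CM_-k^a\log^3k\le M_-k^{2a}$. ∎

Fix this $\beta$. Let $\Pi$ be the orthogonal projection in $\mathcal F_\beta$ corresponding to projection onto $\mathcal W$. Then $\Pi f\equiv f$, equivalent elements have the same projection, and $\|\Pi w_n\|_\beta^2\le k^{-a}$. Moreover,

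$$[f]_{2\beta}\le\|f\|_\beta\qquad\text{for }f\in\operatorname{range}\Pi.\tag{4}$$

To see this, let $\psi$ be a polynomial and $|\alpha|\le r$. Since $\beta_n^{-1}\partial_n$ is adjoint to multiplication by $w_n$,

$$\langle\beta^{-\alpha}\partial^\alpha f,\psi\rangle_\beta=\langle f,w^\alpha\psi\rangle_\beta=\Big\langle f,\psi\prod_nf_n^{\alpha_n}\Big\rangle_\beta\le\|f\|_\beta\|\psi\|_{\beta/2}.$$

Under this pairing the dual of $\|\cdot\|_{\beta/2}$ is $\|\cdot\|_{2\beta}$, which proves (4).

#### 4) Few linear statistics are visible

Let $\mathcal L\subset\mathcal F_\beta$ be the space of linear forms in $w$. Let $A\ell$ be the linear part of $\Pi\ell$, so that $0\preceq A\preceq I$ on $\mathcal L$. Let $\mathcal U$ be the span of its eigenvectors with eigenvalue above $1/2$.

**Lemma A.2.** *The dimension $m$ of $\mathcal U$ is at most $M_-/5$.*

*Proof.* Assume $m\ge1$ and put $\eta=k^{-a/2}$. Take an orthonormal eigenbasis $\ell_1,\dots,\ell_m$ of $\mathcal U$, and set $u_n=(\langle w_n,\ell_i\rangle_\beta)_{i\le m}$. Then

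$$\sum_n\beta_nu_nu_n^{\mathsf T}=I_m,\qquad\|u_n\|_2^2\le2\|\Pi w_n\|_\beta^2\le2\eta^2.$$

The element $\Pi A^{-1}\ell_i$ has no constant term, linear part $\ell_i$, and squared norm at most $2$. Let $F_i\in\mathcal W$ be its density. Define $H_i(x)=\mathbb EF_i(x+x')$ with $x'\sim P_{(1-\eta)\beta}$. Shift invariance gives $H_i\in\mathcal W$.

This averaging sends monic Charlier polynomials at rate $\beta$ to those at rate $\eta\beta$, multiplying squared norms in degree $j$ by $\eta^j$. Hence, for $x\sim P_{\eta\beta}$ and $Y=\sum_nu_n(x_n-\eta\beta_n)$,

$$\mathbb E\|H-Y\|_2^2\le\eta^2m,\qquad\mathbb E\|Y\|_2^2=\eta m.$$

With probability at least $1/2$, both $\|H-Y\|_2\le2\eta\sqrt m$ and $\|Y\|_2\le2\sqrt{\eta m}$. On that event $\|H\|_\infty\le k$. By (1), $Y$ then lies in one of at most $e^b$ fixed balls of radius $3\eta\sqrt m$.

We bound the probability of one ball by the Fourier method of [14]. If its center is $v$, that probability is at most

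$$e^{9m/2}\,\mathbb Ee^{-\|Y-v\|_2^2/(2\eta^2)}\le e^{9m/2}\,\mathbb E_\zeta\exp\Big(-\eta\sum_n\beta_n\big(1-\cos(\zeta\cdot u_n/\eta)\big)\Big),$$

where $\zeta\sim\mathcal N(0,I_m)$. The geometric Brascamp–Lieb inequality [15] states that, for unit vectors with $\sum c_nv_nv_n^{\mathsf T}=I_m$, $c_n>0$, and functions $\psi_n\ge0$,

$$\mathbb E\prod_n\psi_n(\zeta\cdot v_n)^{c_n}\le\prod_n\big(\mathbb E\psi_n(\zeta_1)\big)^{c_n}.$$

Omit the zero $u_n$ and apply it with

$$v_n=\frac{u_n}{\|u_n\|_2},\quad c_n=\beta_n\|u_n\|_2^2,\quad s_n=\frac{\|u_n\|_2}{\eta}\le\sqrt2,\quad\psi_n(z)=e^{-(1-\cos s_nz)/(\eta s_n^2)}.$$

We have $\psi_n(z)\le\sum_{j\in\mathbb Z}\exp\big(-2(z-2\pi j/s_n)^2/(\pi^2\eta)\big)$. The centers are at least $4$ apart, so $\mathbb E\psi_n(\zeta_1)\le C\sqrt\eta$. Since $\sum c_n=m$, we obtain $1/2\le e^b(Ck^{-a/4})^m$. Therefore $m\le5b/(a\log k)\le M_-/5$. ∎

#### 5) Eliminating the other directions

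**Lemma A.3.** *There are linear maps $S,T$ on $\Pi\mathcal L$ with $f\equiv Sf+Tf$, where $Sf$ is a polynomial of degree at most $t$ in $\ell_1,\dots,\ell_m$ without constant term, and*

$$Tf\in\mathfrak m^{t+1},\qquad[Tf]_{2t\beta}\le C\|f\|_\beta.$$

*Proof.* Define a linear map $B$ on $\mathcal L$ as follows. For $\ell\in\mathcal U$, set $B\ell=\ell$, which is the linear part of $\Pi A^{-1}\ell$. For $\ell\perp\mathcal U$, put $v=(I-A)^{-1}\ell\in\mathcal U^\perp$ and set $B\ell=\Pi v-Av$, which is the part of $\Pi v$ of degree at least two.

In both cases $B\ell\equiv\ell$, and $B\ell$ has no constant term and has linear part in $\mathcal U$. Both inverses have norm at most $2$. By (4) and (N1), $[B\ell]_{2\beta}\le3\|\ell\|_\beta$ for all $\ell\in\mathcal L$.

For a homogeneous polynomial $p$ of degree $j\le t$, put $p^B=p(Bw_1,\dots,Bw_k)$. Then $p^B\equiv p$ and $p^B\in\mathfrak m^j$, and its part of degree $j$ is a polynomial in the $\ell_i$.

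The symmetric tensor in $\mathcal L^{\otimes j}$ representing $p$ has norm $\|p\|_\beta/\sqrt{j!}$. Each operator $(2\beta)^{-\alpha}\partial^\alpha B:\mathcal L\to\mathcal F_{2\beta}$ with $|\alpha|\le r$ has norm at most $3$. Leibniz's rule and the tensor contraction behind (N3) give

$$[p^B]_{2t\beta}\le3^j\|p\|_\beta\le(3\sqrt{2t})^j[p]_{2t\beta}.$$

Start with remainder $f\in\mathfrak m$. For $j=1,\dots,t$, replace the degree-$j$ part $p$ of the remainder by $p^B$, and move the resulting degree-$j$ part into $Sf$. Each step is linear, leaves a remainder in $\mathfrak m^{j+1}$, and multiplies its norm by at most $C$. The last remainder is $Tf$. ∎

We now choose the rates. Put

$$L=\frac{\Lambda}{M_-k^{5a}}\ge k^{15a},\qquad\gamma=2tL\beta,\qquad\lambda^0=k^{2a}\gamma,$$

so that $\|\lambda^0\|_1\le2t\Lambda k^{-a}$. Impose three sets of linear conditions on $h\in\mathbb R^k$:

- $\sum_nh_n=0$.
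- $S\Pi(h\cdot w)=0$.
- $h$ is orthogonal to the top $\lfloor k/4\rfloor$ eigenvectors of the Gram matrix of the $\Pi w_n$.

By Lemma A.2, there are at most $(m+1)^t+k/4\le k/2$ conditions. The Gram matrix has trace at most $k$, so every solution satisfies $\|\Pi(h\cdot w)\|_\beta\le2\|h\|_2$.

A vertex of the intersection of the solution space with $[-1,1]^k$ has at least $k/2$ entries equal to $\pm1$. Rescale it so that $\|h\|_1=2(\Lambda-\|\lambda^0\|_1)$. Then $\|h\|_2\le4\Lambda/\sqrt k$. Set

$$\lambda=\lambda^0+h^-,\qquad\lambda'=\lambda^0+h^+=\lambda+h.$$

These vectors have the norms and separation stated in the theorem.

Let $\rho=T\Pi(h\cdot w)$. Since $t\ge2$ and $M_-\le\sqrt k$, property (N2) gives

$$\rho\equiv h\cdot w,\qquad\rho\in\mathfrak m^{t+1},\qquad[\rho]_\gamma\le CL^{-3/2}\Lambda k^{-1/2}\le Ck^{-5a/2}\le k^{-2a}.\tag{5}$$

#### 6) Restoring positivity

**Lemma A.4.** *If $[g]_{\gamma'}\le k^{-a}$, $\tau\ge k^a\gamma'$ and $\|\tau\|_1\le k$, then the negative part of $(1+g)P_\tau$ has mass at most $2k^{-7t}$.*

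*Proof.* Write its density as $1+F+F'$, where $F$ comes from the terms of $g$ of degree at most $r$. By (N1) and (N2), $\mathbb E|F'|\le k^{-ar/2}\le k^{-7t}$. Also, $\|\Delta^\alpha F\|_{L^2}\le k^{-a}$ for every $\alpha$.

For $p\ge2$, the Bichteler–Jacod inequality [16] bounds the $p$th moment of a Hilbert-valued compensated Poisson integral, with predictable integrand $V$ and intensity $\pi$, by

$$C_p\,\mathbb E\Big(\int\|V\|^2d\pi\Big)^{p/2}+C_p\,\mathbb E\int\|V\|^pd\pi.$$

Let $x(s)$, $0\le s\le1$, be a Poisson process with rates $\tau$. For any vector-valued polynomial $H$, the variable $H(x(1))-\mathbb EH$ is such an integral, with integrand the left limit of $\mathbb E[\Delta_nH(x(1))\mid x(s)]$. Writing $\nabla H=(\sqrt{\tau_n}\Delta_nH)_n$, Jensen's inequality gives

$$\|H\|_{L^p}\le\|H\|_{L^2}+C_p\Big(\|\nabla H\|_{L^p}+k^{1/p}\max_n\|\Delta_nH\|_{L^p}\Big).$$

In degree at most $r$, the Charlier expansion gives $\|\nabla H\|_{L^2}\le\sqrt r\|H\|_{L^2}$. Differences commute and lower the degree, so induction on the degree yields

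$$\|H\|_{L^p}\le C_{p,r}\,k^{r/p}\max_\alpha\|\Delta^\alpha H\|_{L^2}.$$

With $p=(r+8t)/a$, we get $\mathbb E|F|^p\le Ck^{-8t}\le k^{-7t}$. Finally, $(1+F+F')^-\le|F|^p+|F'|$. ∎

Adding the negative parts to both measures would preserve $\equiv$ but change their moments. We correct this by averaging over small perturbations. For each $q=\pm k^{-4t}w^\alpha$ with $0\le|\alpha|\le t$, set

$$g=(1+q)\exp_{r-1}(\rho)-1,\qquad g'=q\exp_t(\rho-h\cdot w),\qquad g''=(1+q)\rho^r,$$

$$\vartheta_q=(1+g)P_\lambda+\int_0^1\frac{(1-s)^{r-1}}{(r-1)!}\,g''P_{\lambda+sh}\,ds,\qquad\vartheta_q'=(1+g')P_{\lambda'}.$$

By (5) and Taylor's formula, both are equivalent to $(1+q)P_{\lambda'}$. Modulo $\mathfrak m^{t+1}$,

$$\vartheta_q=P_\lambda+qP_\lambda,\qquad\vartheta_q'=P_{\lambda'}+qP_\lambda.\tag{6}$$

Since $\gamma_n\ge1/k$, we have $[w_n]_\gamma\le k$, $[q]_{t\gamma}\le k^{-3t}$ and $[\rho-h\cdot w]_\gamma\le3k^2$. With $\gamma'=(r+2t)\gamma$, (5) and (N3) give

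$$[g]_{\gamma'}\le k^{-a},\qquad[g']_{\gamma'}\le k^{-a},\qquad[g'']_{\gamma'}\le k^{-7t}.$$

Every $\lambda+sh$ dominates $k^a\gamma'$ and has total $\Lambda$. By Lemma A.4, the measure $\nu_q=\vartheta_q^-+(\vartheta_q')^-$ therefore has mass at most $5k^{-7t}$. Cauchy–Schwarz also gives

$$\int e^{|x|/2}\,d\big(|\vartheta_q|+|\vartheta_q'|\big)\le3e^{(e-1)\Lambda/2}\le e^\Lambda.\tag{7}$$

Let $\delta_q$ be the degree-$t$ Taylor polynomial of $\nu_qe^{-\lambda\cdot w}$. The absolute values of its coefficients sum to at most

$$e\int(|x|+\Lambda)^t\,d\nu_q\le5e(2k^2)^tk^{-7t}+e^{k+1}\sup_{v\ge k^2}(2v)^te^{-v/2}<k^{-4t}.$$

It follows that zero lies in the convex hull of the polynomials $q+\delta_q$. Otherwise, some linear functional would be positive on all of them. Take the monomial on which that functional is largest in absolute value, and give $q$ the opposite sign. The functional is then negative on $q+\delta_q$, a contradiction.

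Choose convex weights with $\sum_q\pi_q(q+\delta_q)=0$, and define

$$\mu=\sum_q\pi_q(\vartheta_q+\nu_q),\qquad\mu'=\sum_q\pi_q(\vartheta_q'+\nu_q).$$

These measures are nonnegative, and $\mu\equiv\mu'$. By (6), they have mass one and are Poisson to order $t$ with rates $\lambda$ and $\lambda'$. Each bracket is at most $|\vartheta_q|+|\vartheta_q'|$, so (7) places both measures in $\mathcal P_t$.

#### 7) Indistinguishability

Extra noise cannot increase total variation, so we may take $\sigma=R^{-1/2}\le1/Q$. Reduce $y$ modulo $R\mathbb Z^M$. Because $\mu\equiv\mu'$, the two reduced laws have equal Fourier coefficients for $\|\omega\|_\infty\le R^2$. Their total variation distance is at most

$$\sum_{\|\omega\|_\infty>R^2}e^{-2\pi^2\|\omega\|_2^2/R^3}\le e^{-\pi^2R}R^{2M}\le e^{-R}.$$

The reduction is injective on $\|y\|_\infty<R/2$. Under either law, the complementary event has probability at most $e^{\Lambda-R/8}+2Me^{-R^3/32}$. The measurement laws are therefore within $e^{-R/10}\le e^{-2Q}$.

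For $D\le e^Q$, the two data sets have laws within total variation $e^{-Q}$. The two risks of any estimator sum to at least $\|\lambda-\lambda'\|_1(1-e^{-Q})$. One of them is thus at least $(1-\epsilon)\Lambda$. ∎
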